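# The Lagrangian duality gap for nonconvex vector optimization of matrix-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lagrangian dual with positive linear operators as multipliers is studied for objectives with values in the symmetric $p\times p$ matrices, ordered by semidefiniteness. No convexity or invexity is assumed. The constraint cone is finite-dimensional and has nonempty interior, and $\sigma$ denotes the least size of a linear matrix inequality describing it. Consider compact problems with a single-valued 1-Lipschitz objective on a subset of an $n$-dimensional unit ball, $n\ge2$. Up to absolute constants, their largest duality gap is shown to be
$$\min\{(p-\sigma)^{-1/n},\ (\sigma+n\log(2+p/n))/p\}$$
if $\sigma<p$, and $1$ otherwise. Under an error bound, exact duality is proved at proper minima when $p$ exceeds an explicit threshold and the feasible values are diagonal or span a space of small dimension.

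**Keywords:** Set-valued function, vector optimization, Loewner order, Lagrangian duality, duality gap, spectrahedral cone.

## 1. Introduction

The Lagrangian dual of a vector optimization problem has as its variables the positive linear operators from the constraint space to the objective space. Duality theorems for it were obtained by Corley (1987) for convex set-valued functions, by Song (1997b) for nearly convexlike ones, and by Song (1997a) for invex ones. In each case the multiplier is built from a hyperplane supporting the image of the problem, so some form of convexity is needed.

Beyond that setting, Dinh and Long (2021) give abstract characterizations of stable strong duality, and García-Castaño and Melguizo-Padial (2026) treat nonconvex problems by replacing operators with convex processes. For multiobjective integer programs, Dunbar, Sinha and Schaefer (2024) and Brun et al. (2025) showed that operator multipliers can improve on the convex hull relaxation. Estimates of the gap are classical for separable scalar problems (see Aubin and Ekeland, 1976, and Dey and Xu, 2026). We know of no published counterpart for the vector dual.

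Here we determine how much of the duality theorem survives without convexity when the objective values are symmetric $p\times p$ matrices. Theorem 1 gives the worst gap of compact Lipschitz problems in $n\ge2$ variables, up to absolute constants. For fixed $n$ and a fixed constraint cone, this gap tends to zero as $p\to\infty$ if and only if the cone is spectrahedral, and its order is then $(\log p)/p$. With $m$ scalar inequalities, the gap is below $\varepsilon<1$ once $p$ is of order $\varepsilon^{-1}(m+n\log(2/\varepsilon))$. The componentwise order requires $p\ge(12\varepsilon)^{-n}$ instead. For Pareto problems with nonnegative objectives, written as diagonal matrices, Theorem 2 gives an optimal bound independent of $n$. Theorem 3 gives exact duality at proper minima under an error bound and a lower bound on $p$.

We reduce the gap to a question about compressing a family of matrices to a common subspace. The upper estimates use random subspaces, as in Johnson and Lindenstrauss (1984), and subspaces spanned by sampled eigenvectors, as in Sirković and Kressner (2016). One of the lower estimates uses a bounded number of random rotations, a device taken from Bourgain, Lindenstrauss and Milman (1988).

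## 2. Preliminaries

Let $X$ be a normed space. Let $Y$ be the space of real symmetric $p\times p$ matrices with the operator norm, and let $S\subset Y$ be the positive semidefinite cone. We write $y\preceq y'$ if $y'-y\in S$. Let $Z$ be a finite-dimensional normed space, let $Q\ne Z$ be a closed convex cone in $Z$ with nonempty interior, and fix $q\in\operatorname{int}Q$.

The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_{HS}$, and $P_V$ is the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants, which may change from line to line. For a nonzero subspace $V\subset\mathbb R^p$ put
$$\lambda(y|V)=\max\{\langle yu,u\rangle\mid u\in V,\ |u|=1\},$$
and let $\lambda(y)$ be the largest eigenvalue of $y$. Both functions are monotone and 1-Lipschitz in $y$. Moreover, $y\notin-\operatorname{int}S$ if and only if $\lambda(y)\ge0$.

Let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values on $A\subset X$. The primal problem is
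$$\min F(x)\quad\text{s.t. }x\in A,\quad G(x)\cap(-Q)\ne\emptyset.\tag{1}$$
Its feasible set $E$ is always assumed nonempty. Its *image* is
$$M=\{(y,z)\mid y\in F(x),\ z\in G(x)\text{ for some }x\in A\}.$$
We call (1) *compact* if $M$ is compact. Then $F(E)$ is compact too.

Let $L^+(Z,Y)$ be the set of linear operators $\Lambda$ with $\Lambda(Q)\subset S$, and put $\hat F(x)=F(x)+S$. We use the dual of Corley (1987) and Song (1997a), applied to $\hat F$. Thus $H(\Lambda)$ is the set of weak minimum values of
$$\min_{x\in A}\,(\hat F(x)+\Lambda G(x)).\tag{2}$$
These are the values $y'$ of (2) such that $\lambda(y+\Lambda z-y')\ge0$ for all $(y,z)\in M$. The dual problem is
$$\max H(\Lambda)\quad\text{s.t. }\Lambda\in L^+(Z,Y).\tag{3}$$
A pair $(\Lambda_0,y_0)$ with $y_0\in H(\Lambda_0)$ is a global weak maximum solution of (3) if no $H(\Lambda)$ meets $y_0+\operatorname{int}S$.

Every $y_0\in F(E)$ is a value of (2) for every $\Lambda$, because $y_0=(y_0-\Lambda z_0)+\Lambda z_0$ for some $z_0\in-Q$ with $(y_0,z_0)\in M$. Hence $y_0\in F(E)\cap H(\Lambda_0)$ implies that $(\Lambda_0,y_0)$ is such a solution.

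For a compact problem define
$$v=\min_{y\in F(E)}\lambda(y),\qquad d=\sup_{\Lambda\in L^+(Z,Y)}\ \min_{(y,z)\in M}\lambda(y+\Lambda z).$$
Then $d\le v$, and $v-d$ is the *duality gap*. To interpret it, put $\psi_\Lambda(y')=\min_M\lambda(y+\Lambda z-y')$. This function is 1-Lipschitz, vanishes exactly on $H(\Lambda)$, and satisfies $\psi_\Lambda(y'+tI)=\psi_\Lambda(y')-t$. Therefore
$$\operatorname{dist}(y',H(\Lambda))=|\psi_\Lambda(y')|.\tag{4}$$
So the distance from a weak minimum $y_0$ of $\hat F(E)$ to the set of all dual values equals the gap of the problem with objective $F-y_0$.

Let $\sigma=\sigma(Q)$ be the least integer for which there is a linear map $L$ from $Z$ to the symmetric $\sigma\times\sigma$ matrices with
$$Q=\{z\mid Lz\succeq0\}.\tag{5}$$
A cone of this form is called *spectrahedral*. Otherwise we put $\sigma=\infty$, as happens for every cone that is not semialgebraic.

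There is $c_Q$ such that $c_Q\|z\|q\pm z\in Q$ for all $z$. Hence every $Lz$ vanishes on the kernel of $Lq$. By minimality of $\sigma$ this kernel is trivial, and after a congruence we may assume $Lq=I$.

For example, $\sigma(\mathbb R^m_+)=m$. A diagonal map gives $\sigma\le m$, and the nonzero polynomial $\det Lz$ of degree $\sigma$ must vanish on all $m$ facets. Restricting to diagonal matrices shows that the $m\times m$ semidefinite cone also has $\sigma=m$.

An $\varepsilon$-net of a set is always taken inside that set.

**Lemma 1.** *The following hold in a normed space of dimension $n$.*

(a) *A subset of a ball of radius $r$ with mutual distances at least $\varepsilon$ has at most $(1+2r/\varepsilon)^n$ points. Every subset of the ball has an $\varepsilon$-net of at most this size.*

(b) *For every integer $b\ge1$, a ball of radius $r$ contains $b$ points with mutual distances at least $rb^{-1/n}$.*

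(c) *Let $n\ge2$, and let $x_1,\dots,x_b$ have mutual distances $\rho_{ij}=\|x_i-x_j\|$ at least $\rho=b^{-1/n}$. Then $a_{ij}=1/\max\{\rho_{ij},\rho\}$ satisfies $\sum_j a_{ij}\le6b$ for each $i$.*

**Proof.** Parts (a) and (b) are the usual volume estimates for maximal separated sets. For (c), let $N(r)$ count the $j$ with $\max\{\rho_{ij},\rho\}\le r$. It vanishes for $r<\rho$. For $r\ge\rho$, part (a) gives $N(r)\le(3r/\rho)^n=b(3r)^n$. Thus $N(r)\le b\min\{1,9r^2\}$, and
$$\sum_ja_{ij}=\int_0^\infty N(r)r^{-2}\,dr\le6b.\qquad\blacksquare$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ belong to a $p$-dimensional Euclidean space, and let $1\le s<p$. There is a subspace $V$ of codimension $s$ such that, for all $i$,*
$$\operatorname{dist}(\xi_i,V)^2\le\theta|\xi_i|^2,\qquad\theta=4(s+\log N)/p.$$

**Proof.** Let $W$ be a uniformly distributed $s$-dimensional subspace, $|\xi|=1$ and $\beta>1$. Lemma 2.2 of Dasgupta and Gupta (2003) states that
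$$\mathbb P(|P_W\xi|^2\ge\beta s/p)\le\exp\big(\tfrac s2(1-\beta+\log\beta)\big).$$
Take $\beta s=4(s+\log N)$. Since $\log\beta\le\beta/2$, the right side is less than $1/N$. Hence $V=W^\perp$ works with positive probability. ∎

Let $\mathcal J$ be the set of $p\times s$ matrices with orthonormal columns.

**Lemma 3.** *There are absolute constants $k_0,p_0\in\mathbb N$ with the following property. Let $p\ge p_0$, $\log p\le s\le p/4$ and $\rho>0$. Let $D_1,\dots,D_p$ be $p\times p$ matrices with $\|D_j\|_{HS}^2\le6p$ and $\|D_j\|^2\le1/\rho$. Then there are orthogonal matrices $U_1,\dots,U_{k_0}$ such that, for every $J\in\mathcal J$, some index $l$ and some $R\in\mathcal J$ satisfy*
$$\operatorname{tr}(R^TU_lJ)\ge s/2,\qquad\max_j\|D_jR\|^2\le288\Big(1+\frac{s}{p\rho}\Big).\tag{6}$$

**Proof.** We use three known estimates. If $\Omega$ is a $p\times s$ standard Gaussian matrix, $D$ is fixed and $t>0$, then each of the events
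$$\|D\Omega\|>\|D\|_{HS}+\|D\|(\sqrt s+t),\qquad\min_{|u|=1}|\Omega u|<\sqrt p-\sqrt s-t$$
has probability at most $e^{-t^2/2}$. See Halko, Martinsson and Tropp (2011), Propositions 10.1 and 10.3, and Davidson and Szarek (2001), Theorem II.13. Also, if a Borel subset of $SO(p)$ has Haar measure at least $1/2$, then the matrices at Frobenius distance more than $t$ from it have measure at most $2e^{-c_0pt^2}$, with $c_0>0$ absolute. See Milman and Schechtman (1986), Section 6.

Let $\mathcal G$ be the compact set of those $R\in\mathcal J$ which satisfy the second inequality in (6). The matrix $R=\Omega(\Omega^T\Omega)^{-1/2}$ is uniformly distributed on $\mathcal J$. Use the first estimate with $t=2\sqrt s$ and the second with $t=\sqrt p/4$. Outside an event of probability at most $pe^{-2s}+e^{-p/32}$, we have
$$\|D_jR\|^2\le\frac{16}{p}\big(\sqrt{6p}+3\sqrt{s/\rho}\big)^2\le288\Big(1+\frac s{p\rho}\Big)\quad\text{for all }j.$$
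So $\mathcal G$ has measure at least $1/2$ when $p\ge64$.

For fixed $J$ and Haar distributed $U\in SO(p)$, the matrix $UJ$ is uniform on $\mathcal J$. The map $U\mapsto UJ$ does not increase Frobenius distances. Hence, for $p_0$ large enough,
$$\mathbb P\big(\operatorname{dist}_{HS}(UJ,\mathcal G)>\sqrt s/2\big)\le2e^{-c_0ps/4}\le e^{-c_0ps/8}.$$
By Lemma 1, $\mathcal J$ has a Frobenius $(\sqrt s/2)$-net of at most $5^{ps}$ points. Take $k_0>8(\log5)/c_0$ independent rotations. With positive probability, each point of the net is carried within $\sqrt s/2$ of $\mathcal G$ by at least one of them.

For such rotations, every $J\in\mathcal J$ admits $l$ and $R\in\mathcal G$ with $\|U_lJ-R\|_{HS}^2\le s$. Expanding the square gives the first inequality in (6). ∎

The last lemma is an inequality form of the secular equation for constrained eigenvalues (see Golub, 1973).

**Lemma 4.** *Let $|\xi|=1$, $\gamma>0$, $y\xi=0$ and $y\preceq-\gamma(I-\xi\xi^T)$. Put $B=\gamma\xi\xi^T-y$. If $\lambda(y|V)\ge-\ell$, then*
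$$\langle w,\xi\rangle^2\le\ell\,\langle B^{-1}w,w\rangle\quad\text{for all }w\in V^\perp.$$

**Proof.** Take a unit vector $u\in V$ with $\langle yu,u\rangle\ge-\ell$. Write $u=a\xi+u'$ and $w=b\xi+w'$, where $u',w'\perp\xi$. Then $\gamma(1-a^2)\le\langle Bu',u'\rangle\le\ell$. Since $u\perp w$,
$$a^2b^2=\langle u',w'\rangle^2\le\ell\,\langle B^{-1}w',w'\rangle.$$
Adding $(1-a^2)b^2\le\ell b^2/\gamma$ gives the assertion. ∎

## 3. Main results

For a nonempty compact set $K\subset Y$ and $0\le s<p$, put
$$\varphi_s(K)=\max_{\dim V=p-s}\ \min_{y\in K}\lambda(y|V).\tag{7}$$
Put $\varphi_s(K)=-\infty$ for $s\ge p$. This quantity is nonincreasing in $s$, and $v=\varphi_0(F(E))$. We first show that, in the worst case, dualizing the constraint costs exactly $\sigma$ dimensions.

**Proposition 1.** (a) *If (1) is compact, then $d\ge\varphi_\sigma(F(E))$.*

(b) *Let $K\subset Y$ be nonempty and compact, and let $\alpha,\beta\in\mathbb R$ satisfy $\alpha>\max\{\beta,\varphi_\sigma(K)\}$. There is a finite set $\Theta\subset Z\setminus(-Q)$ such that $d\le\alpha$ whenever*
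$$M=(K\times\{-q\})\cup(\{\beta I\}\times\Theta).\tag{8}$$
*If only multipliers with diagonal values are admitted in the definition of $d$, then* (b) *holds with the maximum in (7) restricted to coordinate subspaces.*

**Proof.** (a) We may assume $\sigma<p$. Given $V$ of codimension $\sigma$, let the columns of $J$ be an orthonormal basis of $V^\perp$. With $L$ as in (5), define
$$\Lambda_tz=t\,J(Lz)J^T,\qquad t>0.$$
Then $\Lambda_t\in L^+(Z,Y)$. Testing with unit vectors in $V$ and in $V^\perp$ gives
$$\lambda(y+\Lambda_tz)\ge\max\{\lambda(y|V),\ t\lambda(Lz)-\|y\|\}.\tag{9}$$

Choose $V$ attaining $\varphi_\sigma(F(E))$, and let $\alpha<\varphi_\sigma(F(E))$. The compact set $\{(y,z)\in M\mid\lambda(y|V)\le\alpha\}$ contains no point with $z\in-Q$. So $\lambda(Lz)$ has a positive lower bound on it. By (9), $\lambda(y+\Lambda_tz)\ge\alpha$ on all of $M$ for large $t$.

(b) Let $\Theta_k$ be a finite $(1/k)$-net of $\{z\notin-Q\mid\|z\|\le1\}$. Suppose that no $\Theta_k$ has the required property. Then there are $\Lambda_k\in L^+(Z,Y)$ such that, with $B_k=\Lambda_kq\succeq0$,
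$$\lambda(y-B_k)\ge\alpha\quad(y\in K),\qquad\lambda(\Lambda_kz)\ge\alpha-\beta\quad(z\in\Theta_k).\tag{10}$$
Pass to a subsequence along which orthonormal eigenbases of $B_k$ converge, exactly $s$ eigenvalues tend to infinity, and the others stay bounded. Let $W$ be spanned by the limits of the eigenvectors belonging to the divergent eigenvalues, and put $V=W^\perp$.

For $y\in K$, choose unit vectors $u_k$ with $\langle(y-B_k)u_k,u_k\rangle\ge\alpha$. Since $\langle B_ku_k,u_k\rangle$ is bounded, every cluster point $u$ lies in $V$. It also satisfies $\langle yu,u\rangle\ge\alpha$. Hence $s<p$ and $\varphi_s(K)\ge\alpha$. We obtain a contradiction by proving that $s\ge\sigma$.

Let $\mu_k$ be the least of the divergent eigenvalues, with $\mu_k=\infty$ if $s=0$. Put
$$\delta_k=\max\{k^{-1/2},\mu_k^{-1/2}\},\qquad T_k=(I+\delta_kB_k)^{-1/2},\qquad L_kz=\delta_kT_k(\Lambda_kz)T_k.$$
Then $\delta_k\to0$, $k\delta_k\to\infty$, $T_k\to P_V$ and $L_kq=I-T_k^2\to P_W$. Positivity gives
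$$-c_Q\|z\|L_kq\preceq L_kz\preceq c_Q\|z\|L_kq.$$
Along a further subsequence, therefore, $L_k\to L_\infty\in L^+(Z,Y)$. Here $L_\infty q=P_W$, and every $L_\infty z$ vanishes on $V$.

Let $z\notin-Q$. For large $k$ there is $z_k\in\Theta_k$ within $1/k$ of $\delta_kz$, so that $z_k/\delta_k\to z$. By (10) and the invertibility of $T_k$, there are unit vectors $u_k$ with
$$\langle L_k(z_k/\delta_k)u_k,u_k\rangle=\langle(\Lambda_kz_k)T_ku_k,T_ku_k\rangle\ge(\alpha-\beta)|T_ku_k|^2.$$
A cluster point $u$ satisfies $\langle(L_\infty z)u,u\rangle\ge(\alpha-\beta)|P_Vu|^2$. This is impossible if $u\in V$. Thus $W\ne\{0\}$ and $\lambda(L_\infty z|W)\ge0$.

Apply this conclusion to $z-tq$, which is outside $-Q$ for small $t>0$. We obtain $\lambda(L_\infty z|W)\ge t>0$. Consequently, the restrictions of the matrices $L_\infty z$ to $W$ give a representation (5) of size $s$. Hence $s\ge\sigma$.

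If all the $B_k$ are diagonal, then $V$ is a coordinate subspace. This proves the last assertion. ∎

We next bound the gap from above. The objective may be set-valued here.

**Proposition 2.** *Let (1) be compact. Suppose that $F(E)$ has diameter at most $\Delta>0$ and has an $\varepsilon$-net of $N$ points.*

(a) *If $N\le p-\sigma$, then $v-d\le\varepsilon$.*

(b) *If $32(\sigma+\log N)\le p$, then $v-d\le\varepsilon+64\Delta(\sigma+\log N)/p$.*

**Proof.** Subtracting $vI$ from $F$, we may assume $v=0$. For each point of the net choose a unit eigenvector belonging to its largest eigenvalue.

In case (a), take $V$ of dimension $p-\sigma$ containing these vectors. Then $\lambda(y|V)\ge-\varepsilon$ on $F(E)$, and Proposition 1 applies.

In case (b), take $y_*\in F(E)$ with $\lambda(y_*)=0$, and put $B=\Delta I-y_*\succeq\Delta I$. Apply Lemma 2 to the chosen eigenvectors, with $s=\sigma$ and the inner product $\langle B\,\cdot,\cdot\rangle$. We obtain a subspace $V$, and $\theta\le1/8$.

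Let $y$ be a point of the net, $\xi$ its eigenvector and $\mu=\lambda(y)\in[0,\Delta]$. Since $\|y-y_*\|\le\Delta$,
$$\langle B\xi,\xi\rangle\le2\Delta,\qquad0\preceq\mu I-y\preceq2B.$$
Thus $\xi=u+w$ with $u\in V$ and $\langle Bw,w\rangle\le2\Delta\theta$. In particular, $|w|^2\le2\theta\le1/4$ and $|u|\ge1/2$. As $(\mu I-y)\xi=0$,
$$\langle(\mu I-y)u,u\rangle=\langle(\mu I-y)w,w\rangle\le4\Delta\theta.$$
Hence $\lambda(y|V)\ge-16\Delta\theta$ on the net, and $\varphi_\sigma(F(E))\ge-\varepsilon-16\Delta\theta$. Proposition 1 completes the proof. ∎

For the lower estimates, let $\dim X=n\ge2$. Call a finite set $K\subset Y$ *elementary* if $\lambda(y)=0$ and $\|y\|\le2$ for all $y\in K$, and $K$ is the image of a subset of the unit ball of $X$ under a 4-Lipschitz map.

**Proposition 3.** *Let $\sigma<p$. In each of the following cases there is a union $K$ of at most $k_0$ elementary sets with $\varphi_\sigma(K)\le-c\delta$:*

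(a) $\delta=\min\{1,\ n\log(2+p/n)/p\}$;

(b) $\delta=\min\{p^{-1/n},\ \sigma/p\}$, *provided that $p\ge p_0$ and $\log p\le\sigma\le p/4$;*

(c) $\delta=(p-\sigma)^{-1/n}$, *provided that $\sigma>p/4$.*

**Proof.** In each case, once $K$ is defined, we put $\ell=-\varphi_\sigma(K)$ and let $V$ attain the maximum in (7).

(a) Let $\nu\in\{1,\dots,p\}$, to be chosen below, and put $b=\lceil p/\nu\rceil$. Split $\mathbb R^p$ into $b$ nonzero orthogonal blocks of dimension at most $\nu$, with projections $P_1,\dots,P_b$. Take $x_1,\dots,x_b$ in the unit ball of $X$ with mutual distances $\rho_{ij}\ge\rho=b^{-1/n}$.

Let $\mathcal N_i$ be a 1-net of the unit sphere of the $i$th block, with at most $3^\nu$ elements. In the ball of radius $\rho/4$ around $x_i$, choose points $x_{i,\xi}$, $\xi\in\mathcal N_i$, with mutual distances at least $\gamma=\tfrac14\rho\,3^{-\nu/n}$. Let $K$ consist of the matrices
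$$y_{i,\xi}=-\sum_{j\ne i}\rho_{ij}P_j-\gamma(P_i-\xi\xi^T).$$
They have largest eigenvalue $0$ and norm at most $2$. We have $\|y_{i,\xi}-y_{i,\xi'}\|\le\gamma$. For $i\ne j$,
$$\|y_{i,\xi}-y_{j,\xi'}\|\le\rho_{ij}+\gamma\le\tfrac54\rho_{ij},\qquad\|x_{i,\xi}-x_{j,\xi'}\|\ge\tfrac12\rho_{ij}.$$
So $x_{i,\xi}\mapsto y_{i,\xi}$ is $\frac52$-Lipschitz on a subset of the ball of radius $\frac54$. Hence $K$ is elementary.

Take a unit vector $w\perp V$ and put $\theta_i=|P_iw|^2$. For each $i$, some $\xi\in\mathcal N_i$ satisfies $\langle w,\xi\rangle^2\ge\theta_i/4$. Lemma 4 gives
$$\frac{\theta_i}4\le\ell\Big(\frac{\theta_i}{\gamma}+\sum_{j\ne i}\frac{\theta_j}{\rho_{ij}}\Big).$$
Summing over $i$ and using Lemma 1(c), we get
$$\tfrac14\le\ell(\gamma^{-1}+6b).\tag{11}$$

If $p<n$, take $\nu=p$. Then $b=1$ and $\gamma\ge1/12$, so $\ell\ge c$.

If $p\ge n$, put $t=p/n$, $h=1+\log t$ and $\nu=\lceil nh/4\rceil\le p$. Then $b\le8t/h$ and $\nu/n\le h/4+1/2$. Since $n\ge2$,
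$$\gamma^{-1}=4b^{1/n}3^{\nu/n}\le Ct^{1/2+(\log3)/4}\le Ct/h.$$
Now (11) gives $\ell\ge ch/t\ge c\delta$.

(b) Take $x_1,\dots,x_p$ in the unit ball with mutual distances $\rho_{ij}\ge\rho=p^{-1/n}$, and let $a_{ij}$ be as in Lemma 1. The matrices
$$y_i=-\operatorname{diag}(\rho_{i1},\dots,\rho_{ip})$$
form an elementary set. By Lemma 1(c), the matrices $D_j=\operatorname{diag}(a_{1j},\dots,a_{pj})^{1/2}$ satisfy the hypotheses of Lemma 3. Apply that lemma with $s=\sigma$, and put
$$K=\{U_l^Ty_iU_l\mid1\le l\le k_0,\ 1\le i\le p\}.$$

Let the columns of $J$ be an orthonormal basis of $V^\perp$, and choose $l$ and $R$ as in (6). Denote the rows of $U_lJ$ by $f_j\in\mathbb R^\sigma$ and those of $R$ by $r_j$.

We have $\lambda(y_i|U_lV)\ge-\ell$. The vector $U_lJr_i$ is orthogonal to $U_lV$, and its $j$th coordinate is $\langle f_j,r_i\rangle$. Lemma 4, with $\xi=e_i$ and $\gamma=\rho$, yields
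$$\langle f_i,r_i\rangle^2\le\ell\sum_ja_{ij}\langle f_j,r_i\rangle^2.$$
Sum over $i$. Since $\sum_i\langle f_i,r_i\rangle\ge\sigma/2$ and $\sum_j|f_j|^2=\sigma$, the Cauchy–Schwarz inequality and (6) give
$$\frac{\sigma^2}{4p}\le\ell\sum_j|D_jRf_j|^2\le288\,\ell\,\sigma\Big(1+\frac{\sigma}{p\rho}\Big).$$
Thus $\ell\ge c\,(p/\sigma+1/\rho)^{-1}\ge c\delta$.

(c) Put $N=\min\{p,2(p-\sigma)\}$ and $\rho=N^{-1/n}$. By Lemma 1(b), the set $K=\{\rho(e_ie_i^T-I)\mid i\le N\}$ is elementary. Some $i\le N$ satisfies
$$|P_Ve_i|^2\le(p-\sigma)/N\le3/4.$$
Since $\lambda(e_ie_i^T|V)=|P_Ve_i|^2$, it follows that $\ell\ge\rho/4\ge\delta/8$. ∎

Let $\Gamma(X,p,Q)$ be the supremum of $v-d$ over all compact problems (1) in which $A$ lies in the unit ball of $X$ and $F$ is single-valued and 1-Lipschitz on $A$. This class is unchanged when a constant matrix is added to $F$. By (4), $\Gamma$ is therefore also the supremum of the distances from a weak minimum of $\hat F(E)$ to the set of dual values.

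**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $\dim X=n\ge2$. If $\sigma=\sigma(Q)<p$, then*
$$c\,\omega\le\Gamma(X,p,Q)\le C\,\omega,\qquad\omega=\min\Big\{(p-\sigma)^{-1/n},\ \frac{\sigma+n\log(2+p/n)}{p}\Big\}.$$
*If $\sigma\ge p$, in particular if $Q$ is not spectrahedral, then $c\le\Gamma(X,p,Q)\le2$.*

*The lower bounds hold already for problems with $A$ finite, $G$ single-valued and $G(E)\subset-\operatorname{int}Q$.*

**Proof.** *Upper bounds.* The multiplier $\Lambda=0$ shows that $\Gamma\le2$. By Lemma 1, $F(E)$ has an $\varepsilon$-net of at most $(1+2/\varepsilon)^n$ points. Let $\sigma<p$.

If $p-\sigma\ge3^n$, apply Proposition 2(a) with $\varepsilon=3(p-\sigma)^{-1/n}\le1$. Otherwise use $\Gamma\le2$. In both cases $\Gamma\le6(p-\sigma)^{-1/n}$.

Next take $\varepsilon=n/p$, so that $\log N\le2n\log(2+p/n)$. Apply Proposition 2(b) with $\Delta=2$ if its hypothesis holds, and use the bound $2$ otherwise. This gives $\Gamma\le C(\sigma+n\log(2+p/n))/p$.

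*Lower bounds.* We claim that, if $K$ is a union of $k$ elementary sets, then
$$\Gamma\ge\frac{\min\{1,-\varphi_\sigma(K)\}}{8k+4}.\tag{12}$$
Put $r=1/(2k+1)$. Along a diameter of the unit ball place $k+1$ balls of radius $r$, at mutual distances at least $2r$. In each of the first $k$ balls put a copy, scaled by $r$, of a finite domain of one of the elementary sets. At the point corresponding to $y\in K$, define $F=ry/4$ and $G=-q$.

Apply Proposition 1(b) to $rK/4$ with $\beta=-r/4$. In the last ball choose one point for each $z\in\Theta$, and there define $F=\beta I$ and $G=z$.

The function $F$ is 1-Lipschitz within each ball, and its values in different balls differ by at most $r$. Hence it is 1-Lipschitz on the whole finite set. We have $v=0$ and $d\le\alpha$, where $\alpha>\frac r4\max\{-1,\varphi_\sigma(K)\}$ can be prescribed arbitrarily. This proves (12).

If $\sigma\ge p$, take $K=\{0\}$. If $\sigma<p$, then (12) gives $\Gamma\ge c\delta$ in each case of Proposition 3. Case (c) settles $\sigma>p/4$. Case (a) settles $p<p_0$, since $\omega\le1$. In the remaining range,
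$$\omega\le\tfrac43\min\{p^{-1/n},\sigma/p\}+\min\{1,n\log(2+p/n)/p\}.$$
The second minimum is at most $C\Gamma$ by case (a). So is the first, by case (b), when $\sigma\ge\log p$. When $\sigma<\log p$, the first minimum is at most the second, because $p\le(1+p/n)^n$. ∎

The second upper estimate can be achieved for all weak minimum values of (1) by a single multiplier.

**Corollary 1.** *Let $\sigma<\infty$, and let (1) belong to the class defining $\Gamma(X,p,Q)$. There is one $\Lambda\in L^+(Z,Y)$ such that every weak minimum $y_0$ of $F(E)$ satisfies*
$$\operatorname{dist}(y_0,H(\Lambda))\le C\,\frac{\sigma+n\log(2+p/n)}p.$$

**Proof.** The set $P$ of weak minima of $F(E)$ is nonempty and compact. Replace $F$ by the set-valued function $F(\cdot)-P$. The new problem is compact and has $v=0$. Its set of feasible values has diameter at most $4$ and has a $(2n/p)$-net of at most $(1+2p/n)^{2n}$ points.

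Use Proposition 2(b), or $\Lambda=0$ if its hypothesis fails. After enlarging $C$, we obtain one $\Lambda$ with
$$\psi_\Lambda(y_0)\ge-C(\sigma+n\log(2+p/n))/p\quad\text{for all }y_0\in P.$$
Since $\psi_\Lambda(y_0)\le0$, the assertion follows from (4). ∎

**Remark 1.** The usual dual for $\mathbb R^p$ with the componentwise order corresponds to diagonal objectives and diagonal multipliers. Use the last assertion of Proposition 1 in the proof of (12), with $K=\{p^{-1/n}(e_ie_i^T-I)\mid i\le p\}$. It shows that the worst gap of that dual is at least $p^{-1/n}/12$, even for one scalar constraint.

A Pareto problem does not change when its objectives are written as a diagonal matrix, but its dual acquires more multipliers. These give a bound that involves neither $n$ nor a Lipschitz constant.

**Theorem 2.** *Let $\sigma<p$. Suppose that (1) is compact and that $F(E)$ consists of diagonal matrices with nonnegative entries. Then*
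$$d\ge(1-\sigma/p)\,v.$$
*The factor is the best possible for each $Q$ and each $p>\sigma$. If only diagonal multipliers are admitted, no positive factor is valid.*

**Proof.** By Horn (1954), every vector majorized by a list of real numbers is the diagonal of a real symmetric matrix with those eigenvalues. Hence there is $V$ of codimension $\sigma$ with
$$|P_Ve_i|^2=1-\sigma/p\quad\text{for all }i.\tag{13}$$
Each $y\in F(E)$ satisfies $y\succeq v\,e_ie_i^T$ for some $i$. Thus $\lambda(y|V)\ge(1-\sigma/p)v$, and Proposition 1(a) applies.

For sharpness use Proposition 1(b) with $K=\{e_ie_i^T\mid i\le p\}$ and $\beta=0$. Here $v=1$. Since $\sum_i|P_Ve_i|^2=p-\sigma$ for every $V$ in (7), we have $\varphi_\sigma(K)\le1-\sigma/p$. The corresponding maximum over coordinate subspaces is $0$. ∎

We turn to proper minimality. Following Benson (1979), a pair $(x_0,y_0)$ with $x_0\in E$ and $y_0\in F(x_0)$ is a proper minimum solution of (1) if
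$$\overline{\operatorname{cone}}(F(E)+S-y_0)\cap(-S)=\{0\}.$$
The closure of the set
$$\Sigma=\{(y-y_0)/\|y-y_0\|\mid y\in F(E),\ y\ne y_0\}$$
is then compact and disjoint from $-S$. So there is $\kappa\ge1$ with
$$\|y-y_0\|\le\kappa\,\lambda(y-y_0)\quad\text{for all }y\in F(E).\tag{14}$$
For diagonal matrices, $\kappa$ is a bound on the trade-offs in the sense of Geoffrion (1968).

As a constraint qualification we use the error bound
$$\operatorname{dist}(y,F(E))\le c_1\operatorname{dist}(z,-Q)\quad\text{for all }(y,z)\in M,\tag{15}$$
with some $c_1>0$. It holds if $M$ is finite. It also holds if $F$ is Lipschitz on $A$ and $\operatorname{dist}(x,E)$ is bounded on $A$ by a multiple of $\operatorname{dist}(G(x),-Q)$.

**Theorem 3.** *Let $(x_0,y_0)$ be a proper minimum solution of (1), let $\kappa\ge1$ satisfy (14), and let (15) hold. Assume one of the following conditions:*

(a) *$F(E)-y_0$ lies in a linear space of dimension $k$, and $p>16\kappa(\sigma+k\log(1+4\kappa))$;*

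(b) *$F(E)$ consists of diagonal matrices, and $p>(\kappa+1)\sigma$.*

*Then there are $\Lambda\in L^+(Z,Y)$ and $\eta>0$ such that*
$$\lambda(y+\Lambda z-y_0)\ge\eta\|y-y_0\|\quad\text{for all }(y,z)\in M.\tag{16}$$
*In particular, $y_0\in H(\Lambda)$, and $(\Lambda,y_0)$ is a global weak maximum solution of (3).*

**Proof.** We first find $V$ of codimension $\sigma$ and $\eta>0$ with
$$\lambda(y-y_0|V)\ge2\eta\|y-y_0\|\quad\text{for all }y\in F(E).\tag{17}$$
This is trivial if $\Sigma$ is empty. Let $a\in\Sigma$, and let $\xi$ be a unit eigenvector for $\lambda(a)\ge1/\kappa$. Then $a\succeq-I+(1+1/\kappa)\xi\xi^T$. So $\operatorname{dist}(\xi,V)^2\le\theta$ implies
$$\lambda(a|V)\ge1/\kappa-(1+1/\kappa)\theta.\tag{18}$$

In case (b), $\xi$ can be taken to be a coordinate vector. Choose $V$ as in (13). Then $\theta=\sigma/p$, and the right side of (18) is positive.

In case (a), take a $(1/(2\kappa))$-net of $\Sigma$ with at most $(1+4\kappa)^k$ points, and apply Lemma 2 to the corresponding eigenvectors. Then $\theta<1/(4\kappa)$. It follows from (18) that $\lambda(a|V)\ge1/(2\kappa)-2\theta>0$ on all of $\Sigma$. This proves (17).

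Let $(y,z)\in M$ and put $\tau=\max\{\lambda(Lz),0\}$. Since $Lq=I$, we have $z-\tau q\in-Q$. By (15), $\operatorname{dist}(y,F(E))\le c_1\|q\|\tau$. Therefore (17) gives
$$\lambda(y-y_0|V)\ge2\eta\|y-y_0\|-c_2\tau,\qquad c_2=(1+2\eta)c_1\|q\|.$$
Put $t=(1+\eta)c_2/\eta$ and $\Lambda=\Lambda_t$, and apply (9) to $y-y_0$.

If $c_2\tau\le\eta\|y-y_0\|$, the first term of the maximum is at least $\eta\|y-y_0\|$. Otherwise $\tau=\lambda(Lz)>0$, and the second term satisfies
$$t\tau-\|y-y_0\|\ge\eta\|y-y_0\|.$$
This proves (16). The remaining assertions follow from $y_0\in F(E)$, as explained after (3). ∎

**Remark 2.** The threshold in (b) cannot be lowered. Suppose that $p<(\kappa+1)\sigma$, and let
$$K=\{0\}\cup\{(1+\kappa)e_ie_i^T-\kappa I\mid i\le p\}.$$
Then (14) holds at $y_0=0$, while $\varphi_\sigma(K)\le1-(1+\kappa)\sigma/p<0$. Proposition 1(b) with $\beta=-1$ gives a finite problem with $d<v=0$. It satisfies (15), and $y_0$ belongs to no $H(\Lambda)$.

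**Remark 3.** For an affine objective in $n$ variables one may take $k=n$ in (a), whatever the set $A$ and the function $G$ are. Unlike the multiplier rule for invex problems in Song (1997a), Theorem 3 does not assert complementary slackness. The Lagrangian problem (2) is in general still nonconvex.

**Example 1.** Let $p=3$, $Q=\mathbb R_+$ and $A=\{0,1,2,3,4\}$. Define
$$F(0)=0,\qquad F(i)=2e_ie_i^T-I\quad(i=1,2,3),\qquad F(4)=-I,$$
and let $G(4)=1/4$ and $G=-1$ elsewhere. Then $(x_0,y_0)=(0,0)$ is a proper minimum solution with $\kappa=1$. Since $F(1)+F(2)+F(3)=-I$, no nonzero positive functional supports $F(E)$ at $y_0$.

No diagonal multiplier $\Lambda z=z\operatorname{diag}(b_1,b_2,b_3)$ has $0\in H(\Lambda)$. Indeed, the points $1,2,3$ require all $b_i\le1$, while the point $4$ requires some $b_i\ge4$.

However, Theorem 3(b) applies. Put $w=(1,1,1)^T/\sqrt3$ and $\Lambda z=8z\,ww^T$. At $x=4$ the largest eigenvalue of $F+\Lambda G$ is $1$, and at $x=0$ it is $0$. At $x=1$ the vector $(2,-1,-1)^T/\sqrt6$ shows that it is at least $1/3$, and the points $2,3$ are symmetric. Hence $(\Lambda,0)$ is a global weak maximum solution of (3).
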